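\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb{R}}
\def\e{\mathbf{e}}
\def\bi{\mathbf{i}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\cE{\mathcal{E}}
\def\cS{\mathcal{S}}
\def\cV{\mathcal{V}}
\def\op{\mathrm{op}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Ar}{Ar}

\title{Optimal Complexity of Rank Minimization with Non-convex Weighted Nuclear Norms: Iterative Shrinkage-Thresholding Cannot Be Accelerated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted nuclear norm with non-descending weights, which includes the truncated nuclear norm, is a standard non-convex relaxation of rank. Chen (2018) obtained an instance-dependent $O(1/T)$ rate for the Iterative Shrinkage-Thresholding Algorithm (ISTA) on this penalty and asked when faster convergence is possible. In this paper, we determine the best dimension-free rate of any first-order method. Fix any weights of which finitely many, and at least two, lie below a common value $\lambda$, and let $s^2=\sum_i(\lambda-w_i)^2$. For least squares losses with condition number $\kappa\ge128$ and all small $\epsilon$, finding an $\epsilon$-critical point takes $\Theta(\kappa s^2/\epsilon^2)$ gradient evaluations when the solution of the convex relaxation is given for free. The constants are absolute, the lower bound holds for randomized algorithms, and ISTA attains it. Thus acceleration is impossible, however close the weights are to constant. The phenomenon is specific to matrices: for vector variables and the same weights, the dependence on $\epsilon$ is logarithmic.
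\end{abstract}

\section{Introduction}
Low-rank models in matrix recovery, image restoration and recommendation are commonly fitted by penalizing singular values. With a loss $f$ and weights $0\le w_1\le\dots\le w_n$, the problem reads
\begin{equation}\label{eq:problem}
\min_{X\in\R^{m\times n}}F(X)=f(X)+g(X),\qquad g(X)=\sum_{i=1}^n w_i\sigma_i(X).
\end{equation}
Equal weights give the nuclear norm. In that case, if $f$ is strongly convex with condition number $\kappa$, accelerated methods reach accuracy $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ steps in any dimension \cite{nesterov}. Lowering the first few weights reduces the bias on the leading singular values \cite{hu,gu}, but makes $g$ non-convex.

For the truncated nuclear norm, Hu et al.\ \cite{hu} proposed a two-loop method, TNNR-APGL, with an accelerated inner loop. Chen \cite{chen} analyzed the single-loop ISTA through the Kurdyka-\L ojasiewicz (KL) property and proved that its trajectory has finite length. Hence the smallest of the first $T$ steps is $O(1/T)$, with a constant that depends on the instance. That paper also reports iteration counts similar to those for the convex penalty, and closes by asking what a faster rate would require. It is therefore natural to ask how much of the convex guarantee survives when a few weights are lowered, and whether a method with acceleration can do better than ISTA.

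Existing lower bounds do not answer this question, because they choose the non-convex part of the objective freely. Carmon et al.\ \cite{carmon1,carmon2} showed that $\Omega(L\Delta/\epsilon^2)$ queries are needed for general $L$-smooth non-convex functions with initial gap $\Delta$, and gave smaller bounds under higher-order smoothness. The recent work \cite{barrier} shows that the $\epsilon^{-2}$ barrier survives higher-order smoothness in constrained and composite problems. There the non-smooth term is convex and the loss is not. For difference-of-convex (DC) objectives, the examples in \cite{abbas,gratton} concern one algorithm and a concave part built for the purpose. Lower bounds for a convex quadratic plus a fixed regularizer are known for convex regularizers \cite{thomsen}. In (\ref{eq:problem}) with a least squares loss, all the non-convexity is known in advance, and the only unknown is a positive definite linear operator.

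On the other hand, there are reasons to expect a faster method. For a fixed weakly convex penalty, accelerated proximal point schemes reduce the dependence on $L$ to $\sqrt L$ \cite{kong}. Moreover, the vector version of (\ref{eq:problem}) can be solved at a dimension-free linear rate (Section~\ref{sec:vector}).

We show that for matrices neither improvement is possible. Suppose that $r$ weights lie below the common value $\lambda$ of the others, and put $s^2=\sum_i(\lambda-w_i)^2$. For every $r\ge1$, already losses with bounded condition number require $\Omega(s^2/\epsilon^2)$ queries (Theorem~\ref{thm:one}). Our main result, Theorem~\ref{thm:two}, is that for every $r\ge2$ and small $\epsilon$ the complexity is
\[
\Theta\big(\kappa s^2/\epsilon^2\big),
\]
so ISTA is optimal simultaneously in the accuracy, the weights and the condition number. For the distance to the critical points there is no dimension-free rate at all (Corollary~\ref{cor:dist}).

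The proofs use chains whose coordinates are discovered one at a time, an idea due to Nemirovski and Yudin \cite{ny} and developed for non-convex problems in \cite{carmon1,carmon2}. Randomized algorithms are handled by the Gaussian masking and truncated likelihood method of Simchowitz et al.\ \cite{ser}. The new ingredients are an embedding of such chains into the rotation of the leading singular vectors, and a chain with two time scales that reuses the limited concavity of $g$.

\section{Preliminaries - Dimension-free Guarantee for Non-descending Weights}\label{sec:prelim}
In this section we fix the model and record the upper bound. We take $m\ge n$ and write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\op$ for the norm of a linear map. The letters $c,C$ denote positive absolute constants. The weights are
\[
0\le w_1\le\dots\le w_r<w_{r+1}=\dots=w_n=\lambda,\qquad r\ge1,
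\]
where $w_1,\dots,w_r,\lambda$ are fixed and $n$ may grow. Define
\[
d_i=\lambda-w_i,\qquad s=\|(d_1,\dots,d_r)\|,\qquad s'=\|(d_2,\dots,d_r)\|.
\]
Then $F=\Phi-h$ with
\[
\Phi(X)=f(X)+\lambda\|X\|_*,\qquad h(X)=\sum_{i\le r}d_i\sigma_i(X).
\]
The function $h$ is a non-negative combination of Ky Fan norms and satisfies $h\le s\|\cdot\|$. So it is convex and its subgradients have norm at most $s$. By von Neumann's trace inequality,
\begin{equation}\label{eq:vn}
\sigma(Y)=(d_1,\dots,d_r,0,\dots,0)\ \text{ and }\ \langle Y,X\rangle=h(X)\quad\Longrightarrow\quad Y\in\partial h(X).
\end{equation}
The proximal map $\cS_\lambda$ of $\lambda\|\cdot\|_*$ is non-expansive and replaces each singular value $\sigma$ by $(\sigma-\lambda)_+$ \cite{cai}.

\begin{definition}
\emph{(Residual)} Let $\res(X)=\dist(0,\partial\Phi(X)-\partial h(X))$. A matrix $X$ is $\epsilon$-critical if $\res(X)\le\epsilon$, and critical if $\res(X)=0$.
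\end{definition}
The limiting subdifferential $\partial F(X)$ and the Clarke subdifferential are both contained in $\partial\Phi(X)-\partial h(X)$. A lower bound on $\res$ therefore applies to them as well.

\begin{assumption}\label{as:1}
(i) $f$ is a least squares loss whose Hessian $A$ satisfies $(L/\kappa)I\preceq A\preceq LI$. (ii) The starting point $X_0$ is the minimizer of the convex relaxation $\Phi$.
\end{assumption}

\begin{definition}
\emph{($T$-query algorithm)} The algorithm is given $w,L,\kappa,\epsilon$ and $X_0$. It evaluates $(f,\nabla f)$ at $T$ adaptively chosen matrices and outputs a matrix $\widehat X$. All other computation is free. A randomized algorithm is a measurable rule of this kind with a random seed.
\end{definition}
Queries may have any rank and norm, and no span condition is imposed. Algorithms that ignore $X_0$ and start from zero are included.

\begin{lemma}\label{lem:basic}
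Under Assumption~\ref{as:1}, $F(X_0)-\inf F\le\kappa s^2/(2L)$. Moreover, for every $X$ and $Z=X-X_0$,
\[
\langle Z,AZ\rangle\le(s+\res(X))\|Z\|.
\]
\end{lemma}
\begin{proof}
Strong convexity of $\Phi$ gives $F(X)\ge F(X_0)+\frac{L}{2\kappa}\|Z\|^2-s\|Z\|$, which implies the first claim. Since $0\in\partial\Phi(X_0)$ and $\partial\|\cdot\|_*$ is monotone, every $G\in\partial\Phi(X)$ satisfies $\langle G,Z\rangle\ge\langle Z,AZ\rangle$. Some such $G$ has norm at most $s+\res(X)$.
\end{proof}

With step size $\mu\le1/L$, ISTA computes
\[
X_{t+1}\in\arg\min_X\ \tfrac12\|X-X_t+\mu\nabla f(X_t)\|^2+\mu g(X).
\]
The optimality condition gives $(\mu^{-1}I-A)(X_t-X_{t+1})\in\partial F(X_{t+1})$, so
\begin{equation}\label{eq:step}
\res(X_{t+1})\le\dist(0,\partial F(X_{t+1}))\le\|X_{t+1}-X_t\|/\mu .
\end{equation}
The right side is the measure used in \cite{chen}. The standard descent argument bounds it as follows.

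\begin{proposition}\label{prop:upper}
Under Assumption~\ref{as:1}, ISTA with $\mu=1/(2L)$ satisfies
\[
\min_{0\le t<T}\|X_{t+1}-X_t\|/\mu\le2s\sqrt{\kappa/T}.
\]
\end{proposition}
\begin{proof}
Each step decreases $F$ by at least $\frac12(\mu^{-1}-L)\|X_{t+1}-X_t\|^2$. Sum over $t$ and apply Lemma~\ref{lem:basic}.
\end{proof}
Thus $\lceil4\kappa s^2/\epsilon^2\rceil$ queries suffice to find an $\epsilon$-critical point.

\section{Establishing a Lower Bound for Well-conditioned Losses}\label{sec:one}
We start with a piecewise linear force on a path with sites $1,\dots,\ell$. Let $\e_k$ be the unit vectors, write $k'\sim k$ for adjacent sites, and set
\[
\varphi(t)=\max\{0,\min\{1,t,8-t\}\},\qquad
\pi_k(a)=\sum_{k'\sim k}\varphi(a_{k'}+a_k)+(-a_k)_+-4(a_k-5)_+
\]
for $a\in\R^\ell$. We have $\pi_k\ge-a_k$ when $a_k\le0$, and $\pi_k\le7-a_k$ when $a_k\ge0$. Hence
\begin{equation}\label{eq:coercive}
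a_k\pi_k(a)\le7|a_k|-a_k^2 .
\end{equation}
The next lemma says that a push at the first site can be balanced only after every site has moved.

\begin{lemma}\label{lem:front}
If $\zeta\in[\frac12,1]$ and $\|\pi(a)+\zeta\e_1\|_\infty<\frac12$, then $a_k\ge1$ for all $k$.
\end{lemma}
\begin{proof}
If $a_k\ge6$, then $\pi_k\le-2$, which is excluded. If $a_1\le5$, then $\pi_1+\zeta\ge\frac12$, which is also excluded. Now suppose that $a_{k-1}\in[1,6]$ and $a_k<1$. Since $\varphi$ is $1$-Lipschitz and equals $1$ on $[1,7]$, we get $\pi_k\ge\varphi(a_{k-1}+a_k)+(-a_k)_+\ge1$, a contradiction. The claim follows by induction.
\end{proof}

To realize this chain in (\ref{eq:problem}), we use the two ends of the spectrum. Singular values near zero supply the kinks of $\pi$. Concavity comes from the arrow matrix
\[
\Ar(\gamma,\bv)=\begin{pmatrix}\gamma&\bv^\top\\ \bv&0\end{pmatrix},\qquad\gamma>0,
\]
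whose only positive eigenvalue is $\frac12(\gamma+\sqrt{\gamma^2+4\|\bv\|^2})$. Subtracting this one eigenvalue creates curvature of order $-1/\gamma$ in arbitrarily many directions, as long as $\|\bv\|$ is small compared with $\gamma$. After scaling, $h$ supplies curvature of order $-L$ within a radius of order $s/L$. Each site moves by order $\epsilon/L$, so there is room for order $s^2/\epsilon^2$ sites.

\begin{thm}\label{thm:one}
Let $r\ge1$, $L>0$, $\kappa\ge128$ and $1\le T\le cs^2/\epsilon^2$. If $n\ge Cr(s/\epsilon)^6$, then for every deterministic $T$-query algorithm there is an instance satisfying Assumption~\ref{as:1} on which $\res(\widehat X)>\epsilon$. For all sufficiently large $n$, the same holds for every randomized algorithm with probability at least $9/10$.
\end{thm}
The proof is given in Appendix~\ref{app:one}.

\section{Enhancing the Lower Bound for Ill-conditioned Losses}\label{sec:two}
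To match Proposition~\ref{prop:upper}, the chain must be longer by a factor $\chi$ of order $\kappa$. Enlarging $\gamma$ by this factor enlarges the radius, but weakens the curvature by the same factor. We therefore split the lowered weights into two groups and give each site two variables, with
\[
a=x+\tau .
\]
The fast variable $x$ uses strong curvature in a small ball and drives the chain forward. The slow variable $\tau$ uses weak curvature in a large ball. It takes over the displacement of a site and returns $x_k$ to zero, which frees the small ball for later sites. The difficulty is that an $\epsilon$-critical point satisfies the slow equations only up to an error $\sqrt\chi$ times larger. The next lemma shows that $\|x\|$ nevertheless stays bounded independently of $\ell$. Let $\clip$ be the projection onto $[-\frac18,\frac18]$. Scalar functions act on vectors coordinatewise.

\begin{lemma}\label{lem:reset}
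Let $\chi\ge1$, $\eta_1,\eta_2\ge0$ and $\zeta\in[0,1]$. Suppose that $\tau,x\in\R^\ell$ and $a=x+\tau$ satisfy
\begin{align}
\|\tau-5\varphi(\tau)+\eta_1\tau-\pi(a)\|&\le\sqrt\chi/8,\label{eq:slow}\\
\|\clip(x)+\eta_2x-\pi(a)-\zeta\e_1\|&\le1/8.\label{eq:fast}
\end{align}
Then (i) $\|\tau\|\le14\sqrt\ell+4\sqrt\chi$, and (ii) if $\eta_1\le\frac14$, then $\|x\|\le1400\sqrt\chi$.
\end{lemma}
\begin{proof}
Let $\delta_k$ be the sum of the absolute values of the $k$-th coordinates of the vectors in (\ref{eq:slow}) and (\ref{eq:fast}), plus $1$ if $k=1$. Then $\|\delta\|\le2\sqrt\chi$.

(i) Multiply these two coordinates by $\tau_k$ and $x_k$ respectively, and add. By (\ref{eq:coercive}) and $|x_k|\le|a_k|+|\tau_k|$, we obtain $a_k^2+\tau_k^2\le(7+\delta_k)(|a_k|+|\tau_k|)$. Hence
\begin{equation}\label{eq:site}
|x_k|\le|a_k|+|\tau_k|\le14+2\delta_k,
\end{equation}
which proves (i).

(ii) The function $(1+\eta_1)t-5\varphi(t)$ is non-positive for $t\le4$ and non-negative for $t\ge5$. The function $\clip(t)+\eta_2t$ has the sign of $t$. If $a_k\le4$, then $x_k\le0$ or $\tau_k\le4$, and in either case $\pi_k\le\delta_k$. If $a_k\ge5$, then $x_k\ge0$ or $\tau_k\ge5$, so $\pi_k\ge-\delta_k$. Since $\pi_k\ge0$ for $a_k\le5$, we have $\pi_k\ge-\delta_k$ at every site.

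It remains to bound $\pi_k$ from above when $a_k>4$. Then $\pi_k\le\sum_{k'\sim k}\varphi(a_{k'}+a_k)$. A non-zero term requires $a_{k'}<4$, and is then at most $\pi_{k'}\le\delta_{k'}$. Consequently
\[
|\pi_k|\le\bar\delta_k:=\delta_k+\sum_{k'\sim k}\delta_{k'}\quad\text{for all }k,
\]
and so $|\clip(x_k)|\le2\bar\delta_k$. If $|x_k|\le\frac18$, this says $|x_k|\le2\bar\delta_k$. Otherwise $\bar\delta_k\ge\frac1{16}$, and (\ref{eq:site}) gives $|x_k|\le226\bar\delta_k$. Finally, $\|\bar\delta\|\le3\|\delta\|\le6\sqrt\chi$.
\end{proof}

With this lemma we obtain the main result.

\begin{thm}\label{thm:two}
Let $r\ge2$, $L>0$, $\kappa\ge128$, $0<\epsilon\le cs'\kappa^{-3/4}$ and
\[
1\le T\le c\,\kappa s^2/\epsilon^2 .
\]
If $n\ge Cr(\kappa s/\epsilon)^6$, then for every deterministic $T$-query algorithm there is an instance satisfying Assumption~\ref{as:1} on which $\res(\widehat X)>\epsilon$. For all sufficiently large $n$, the same holds for every randomized algorithm with probability at least $9/10$.
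\end{thm}

By Lemma~\ref{lem:basic}, every critical point lies within distance $\kappa s/L$ of $X_0$. No dimension-free number of queries improves this by more than a constant factor.

\begin{corollary}\label{cor:dist}
Let $r\ge2$, $L>0$, $\kappa\ge2^{15}$ and $T\ge1$, and let $n$ be sufficiently large. For every randomized $T$-query algorithm there is an instance satisfying Assumption~\ref{as:1} such that, with probability at least $9/10$, $\|\widehat X-X_*\|\ge c\kappa s/L$ for all critical points $X_*$.
\end{corollary}
Both statements are proved in Appendix~\ref{app:two}.

\medskip\noindent\textbf{Remark}: (i) For the truncated nuclear norm $\lambda\sum_{i>r}\sigma_i$ with $r\ge2$, the optimal residual after $T\ge C\kappa^{5/2}$ queries is $\Theta(\lambda\sqrt{r\kappa/T})$. The lower bound covers the total number of inner iterations of TNNR-APGL. By (\ref{eq:step}) it also holds, up to one query, for the step length measure of \cite{chen}.

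(ii) The KL rates of \cite{chen} concern one instance at a time and are not contradicted. Our results show that their constants cannot be bounded in terms of $w$, $L$, $\kappa$, the initial gap and the initial distance.

(iii) Given $L$ and $\Delta\ge64s^2/L$, take $\kappa=2L\Delta/s^2$. The hard instances then have initial gap at most $\Delta$ and need $\Omega(L\Delta/\epsilon^2)$ queries for small $\epsilon$. So lowering two weights by any positive amount makes least squares as hard, up to an absolute constant, as general smooth non-convex optimization \cite{carmon1}.

(iv) For large $n$, the theorems extend to infinite non-descending weight sequences with limit $\lambda$ and $s<\infty$. Write $d_i=(d_i-\delta)_++\min\{d_i,\delta\}$ with $\delta>0$ so small that the second sequence has norm at most $\epsilon$. Both sequences are non-increasing and the first has finite support. Dropping the second changes $\res$, $s$ and $s'$ by at most $\epsilon$.

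\section{Solving the Same Problem with Vector Variables}\label{sec:vector}
Lower bounds for spectral penalties are often obtained by restriction to diagonal matrices. The diagonal restriction of (\ref{eq:problem}), however, is easy. For $x\in\R^n$, let $\Phi=f+\lambda\|\cdot\|_1$ and $h(x)=\max_{y\in\mathcal Y}\langle y,x\rangle$, where $\mathcal Y$ consists of the signed permutations of $(d_1,\dots,d_r,0,\dots,0)$. Let $\delta$ be the smallest gap between distinct elements of $\{0,d_1,\dots,d_r\}$. The following is a quantitative form of the familiar finite termination of polyhedral DC algorithms \cite{pham}.

\begin{proposition}
For the vector problem under Assumption~\ref{as:1} and $\epsilon\le\delta/2$, an $\epsilon$-critical point can be found with $O(\kappa^2(s/\delta)^2\log(\kappa s/\epsilon))$ queries.
\end{proposition}
\begin{proof}
Start at $x=x_0$ with a maximizer $y\in\mathcal Y$ of $\langle y,x_0\rangle$. In each round, run the proximal gradient method on the strongly convex function $\Phi-\langle y,\cdot\rangle$ until $\dist(y,\partial\Phi(x))\le\epsilon$. If $\langle y,x\rangle=h(x)$, then $x$ is $\epsilon$-critical and we stop.

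Otherwise take a maximizer $y'$ for $x$. Some $i$ has $(y'_i-y_i)x_i>0$, and then $|y'_i-y_i|\ge\delta$. As $x_i\ne0$, the partial derivative $\partial_i\Phi(x)$ exists and is within $\epsilon$ of $y_i$. Moving $x_i$ away from zero by $\delta/(2L)$ therefore decreases $\Phi-\langle y',\cdot\rangle$ by at least $\delta^2/(8L)$. Make this move, replace $y$ by $y'$, and begin the next round.

The quantity $\Phi(x)-\langle y,x\rangle$ starts at $F(x_0)$, never increases, and is at least $\inf F$. By the argument of Lemma~\ref{lem:basic} there are at most $1+4\kappa s^2/\delta^2$ rounds. Each starts with $\dist(y,\partial\Phi(x))\le3s$, so it takes $O(\kappa\log(\kappa s/\epsilon))$ steps.
\end{proof}

\section{Conclusion}
We have determined the dimension-free first-order complexity of least squares with a non-convex weighted nuclear norm. With at least two lowered weights it is $\Theta(\kappa s^2/\epsilon^2)$ for small $\epsilon$, and ISTA attains it. A faster guarantee must therefore depend on the dimension or use more about the loss than a bound $\kappa\ge128$ on its condition number. Our hard losses use general linear measurements, so entrywise sampling is one structure that might help. With exactly one lowered weight, our bounds are tight in $s$ and $\epsilon$, but the dependence on $\kappa$ remains open.

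\appendix
\section{Proof of Theorem~\ref{thm:one}}\label{app:one}
We construct the instances for both theorems together. Replacing $f(X)$ by $f(tX)/t$ and $X_0$ by $X_0/t$ multiplies the Hessian by $t$. Since $g$ is positively homogeneous, the new residual at $X$ is the old one at $tX$. So we may assume $L=2$.

\paragraph{Two cases.}
In the \emph{one-scale case}, put $\chi=1$, $D_2=\diag(d_1,\dots,d_r)$, $s_2=s$, and
\[
y=x,\qquad J=I,\qquad\cV(y)=-\pi(x).
\]
All objects below that belong to $\tau$, or to the group $j=1$, are omitted in this case.

In the \emph{two-scale case}, $r\ge2$ and $\chi=\kappa/128\ge256$. Put
\[
y=(\tau,x),\qquad J=\diag(\chi^{-1/2}I,\,I),\qquad
\cV(y)=\big(\tau-5\varphi(\tau)-\pi(x+\tau),\ \clip(x)-\pi(x+\tau)\big).
\]
Let $r_1$ be minimal with $\sum_{i\le r_1}d_i^2\ge s^2/4$. Set $D_1=\diag(d_1,\dots,d_{r_1})$, $D_2=\diag(d_{r_1+1},\dots,d_r)$ and $s_j=\|D_j\|$. If $r_1=1$, then $d_1\ge s/2$ and $d_2\le s_2=s'$. If $r_1>1$, then $s_1^2<s^2/4+d_1^2<s^2/2$, so $s_2>s/\sqrt2$. In both situations $r_1<r$ and
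\begin{equation}\label{eq:split}
s_1\ge s/2,\qquad s_2\ge s'/2,\qquad d_{r_1+1}\,s/s_2\le2d_{r_1}.
\end{equation}

\paragraph{The chain as a sum of hinges.}
Let $\Gamma_\beta(t)=(t-\beta)_+-(-\beta)_+$. This function is $1$-Lipschitz and satisfies
\begin{equation}\label{eq:hinge}
\Gamma_\beta(t)=t+\Gamma_{-\beta}(-t),\qquad\Gamma_{b\beta}(bt)=b\,\Gamma_\beta(t)\quad(b>0).
\end{equation}
The field $\cV$ is a sum of a bounded number of terms $\phi(\langle\bu,y\rangle)\bu$ per site. Here $\bu$ is a zero-one vector supported on one site or two adjacent sites, and $\phi$ belongs to a fixed finite list of continuous piecewise linear functions vanishing at $0$. Each $\phi$ is a linear function plus a linear combination of functions $\Gamma_\beta$. The first identity in (\ref{eq:hinge}) turns a negative coefficient into a positive one, at the cost of replacing $\bu$ by $-\bu$ and changing the linear part. The second absorbs a positive coefficient into $\bu$. Hence
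\[
\cV(y)=Q_0y+S_0^\top\Gamma_{\beta^0}(S_0y),\qquad
\|Q_0\|_\op\le K/2,\quad\|S_0\|_\op^2\le K,\quad\|\beta^0\|_\infty\le K,
\]
for an absolute constant $K\ge1$. The symmetric matrix $Q_0$ couples only equal or adjacent sites. The matrix $S_0$ has at most $K\ell$ rows, and each row can be assigned to a site $k$ so that it is supported on the sites $k,k+1$.

Fix
\[
\alpha=320K\epsilon,\qquad c_0=\frac1{1000K},\qquad
\ell=\Big\lfloor\frac{c_0\chi s^2}{\alpha^2}\Big\rfloor,\qquad
\nu=\frac{\epsilon}{128\chi s},\qquad R=129\chi s .
\]
For small enough $c$, the hypotheses of the relevant theorem give $K\alpha\le s$ and $\ell\ge\max\{\chi,2(T+1)\}$. Define
\[
Q=\frac{J(Q_0+KI)J}{8K},\qquad S=\frac{S_0J}{\sqrt{4K}},\qquad\beta=\frac{\alpha\beta^0}{\sqrt{4K}}.
\]
For $p=(p_1,p_2)=\alpha J^{-1}y$ we then have
\begin{equation}\label{eq:units}
Qp+\tfrac12S^\top\Gamma_\beta(Sp)=\frac{\alpha}{8K}J\big(\cV(y)+Ky\big).
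\end{equation}
Introduce a vector $z$ with one coordinate per row of $S$. Define the symmetric matrix $A_0$ on vectors $\xi=(p,z)$ by
\[
\langle\xi,A_0\xi\rangle=\langle p,Qp\rangle+\tfrac12\|z+Sp\|^2 .
\]
We have $\frac1{16}J^2\preceq Q\preceq\frac3{16}I$ and $\|S\|_\op\le\frac12$, and in particular $\|\xi\|^2\le2\|p\|^2+2\|z+Sp\|^2$. Therefore
\begin{equation}\label{eq:A0}
\tfrac1{32\chi}I\preceq A_0\preceq I,\qquad\langle\xi,A_0\xi\rangle\ge\tfrac1{16}\|p_2\|^2 .
\end{equation}
Let $V$ be the set of coordinates of $\xi$. The coordinates that belong or are assigned to site $k$ form \emph{layer} $k$. The matrix $A_0$ couples only equal or adjacent layers.

\paragraph{The matrices.}
For an integer $N$ to be chosen, each $\iota\in V$ receives $N$ \emph{candidate} directions $E_{\iota,1},\dots,E_{\iota,N}$. These and a matrix $B$ are symmetric and block diagonal, padded with zeros to size $m\times n$. There are two kinds of blocks.
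\begin{itemize}
\item \emph{Arrow blocks.} Group $j$ has one block, acting on $\R^{1+\ell N}\otimes\R^{\dim D_j}$. The $i$-th candidate for the $k$-th coordinate of $p_j$ is $\Ar(0,\e_{(k,i)})\otimes D_j/(\sqrt2s_j)$. On this block
\[
B=(R+\lambda)I+\Ar(\gamma_j,0)\otimes D_j,\qquad\gamma_1=8\chi-1,\quad\gamma_2=7,
\]
except that for $j=2$ we add $\alpha/K$ times the first candidate of the first coordinate. We record this offset as $o_1=0$ and $o_2=(\alpha/K)\e_1$.
\item \emph{Hinge blocks.} For each coordinate $\iota$ of $z$ and each $i\le N$ there is a block of size $q=\lceil R^2/\lambda^2\rceil$. On it, $E_{\iota,i}=I/\sqrt q$ and $B=\lambda I+b_\iota E_{\iota,i}$. Here $b_\iota=\beta_\iota$ if $\beta_\iota\ge0$, and $b_\iota=\beta_\iota/2$ otherwise.
\end{itemize}
The candidates are orthonormal, and $|b_\iota|\le s$, $\|o_j\|\le s$. Since $s^2\le r\lambda^2$, the blocks have total size $O(r\chi^2\ell N)$.

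Set $X_0=\cS_\lambda(B)$. It equals $B-\lambda I$ on the arrow blocks and $(b_\iota)_+E_{\iota,i}$ on the hinge blocks. For a self-adjoint operator $H$ on $\R^{m\times n}$, let $f_H$ be the quadratic with
\[
\nabla f_H(X)=X-B-H(X-X_0),\qquad f_H(X_0)=32\chi\|B-X_0\|^2 .
\]
A \emph{selection} $\bi=(i_\iota)_{\iota\in V}$ picks one candidate for each coordinate, with $i_\iota=1$ in layer $1$. Define the isometry $\cE_\bi\xi=\sum_\iota\xi_\iota E_{\iota,i_\iota}$ and the operator $H_\bi=\cE_\bi(I-A_0)\cE_\bi^\top$.

Suppose that $\|H-H_\bi\|_\op\le\nu$. By (\ref{eq:A0}), the Hessian $I-H$ has spectrum in $[1/(64\chi),2]$. The quadratic $f_H$ is non-negative by the choice of $f_H(X_0)$, so it is a least squares loss. Also $-\nabla f_H(X_0)=B-X_0\in\lambda\partial\|X_0\|_*$. Thus Assumption~\ref{as:1} holds. The matrices $B$ and $X_0$ do not depend on $\bi$ or $H$, and the answer to a query $X$ is determined by $H(X-X_0)$.

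\begin{lemma}\label{lem:embed}
\emph{(Critical points solve the chain)} Let $\|H-H_\bi\|_\op\le\nu$, and let $X$ be $\epsilon$-critical for the loss $f_H$. Then $\|X-X_0\|\le128\chi s$. Moreover, there are $y$ and $\theta_j\in[0,1)$ such that $\alpha J^{-1}y$ is within $4\epsilon$ of the $p$-part of $\cE_\bi^\top(X-X_0)$, and
\begin{gather}
\big\|J\big[\cV(y)+\big(K\theta_1\tau,\ K\theta_2x-(1-\theta_2)\e_1\big)\big]\big\|\le\tfrac18,\label{eq:chain}\\
\theta_1\le\frac{\alpha^2\|\tau\|^2}{49\chi s_1^2},\qquad
\theta_2\le\frac{\alpha^2(\|x\|+1)^2}{49s_2^2}.\label{eq:theta}
\end{gather}
\end{lemma}
\begin{proof}
\emph{Step 1: a priori bounds.} Put $Z=X-X_0$. Lemma~\ref{lem:basic} gives $\|Z\|\le64\chi(s+\epsilon)\le128\chi s$. Hence $\|(H-H_\bi)Z\|\le\epsilon$, and $X$ is $2\epsilon$-critical for $f=f_{H_\bi}$. We work with this loss from now on. Let
\[
\xi=\cE_\bi^\top Z,\qquad\psi=(\psi_1,\psi_2,\psi_z)=(I-A_0)\xi,\qquad M=X-\nabla f(X)=B+\cE_\bi\psi .
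\]
Then $\|\psi\|\le128\chi s$. By Lemma~\ref{lem:basic} again,
\[
\langle\xi,A_0\xi\rangle\le\langle Z,(I-H_\bi)Z\rangle\le256\chi s^2 .
\]
By (\ref{eq:A0}), the $p_2$-part of $\xi$ has norm at most $64\sqrt\chi s$, and $\|A_0\xi\|\le16\sqrt\chi s$. So
\begin{equation}\label{eq:apriori}
\|o_2+\psi_2\|\le81\sqrt\chi s,\qquad\|o_j+\psi_j\|\le R,\qquad\|b+\psi_z\|_\infty\le R .
\end{equation}

\emph{Step 2: a structured comparison point.} On arrow block $j$,
\[
M=(R+\lambda)I+\Ar(\gamma_j,\bv_j)\otimes D_j,
\]
where $\bv_j$ is $(o_j+\psi_j)/(\sqrt2s_j)$ placed on the selected indices. Let $\omega_j=(\gamma_j^2+4\|\bv_j\|^2)^{1/2}$. The matrix $\Ar(\gamma_j,\bv_j)$ has the eigenvalue $\Lambda_j=(\gamma_j+\omega_j)/2\in[\gamma_j,\gamma_j+\|\bv_j\|]$, with unit eigenvector $\bu_j$ proportional to $(\Lambda_j,\bv_j)$. Its other eigenvalues lie in $[-\|\bv_j\|,0]$.

Let $Y^+$ equal $\bu_j\bu_j^\top\otimes D_j$ on arrow block $j$ and zero elsewhere, and put $X^+=\cS_\lambda(M+Y^+)$. By (\ref{eq:apriori}), the arrow blocks of $M+Y^+$ are $\succeq\lambda I$ and its hinge blocks are non-negative multiples of $I$. Hence $X^+$ equals
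\[
RI+\big(\Ar(\gamma_j,\bv_j)+\bu_j\bu_j^\top\big)\otimes D_j
\]
on arrow block $j$, equals $(b_\iota+\psi_\iota)_+E_{\iota,i_\iota}$ on a selected hinge block, and agrees with $X_0$ elsewhere.

The square part of $X^+-4Y^+$ is therefore positive semidefinite. For each $d_i$ in group $j$ it has the eigenvalue $R+(\Lambda_j-3)d_i>R$, on the eigenvector $\bu_j\otimes\e_i$ where $Y^+$ has the eigenvalue $d_i$. All its other eigenvalues lie in $[0,R]$. These $r$ leading eigenvalues are non-increasing in $i$. This is clear within a group. Between the two groups, (\ref{eq:split}), (\ref{eq:apriori}) and $\chi\ge256$ give
\[
(\Lambda_2-3)d_{r_1+1}\le(4+115\sqrt\chi)\,d_{r_1}\le(8\chi-4)\,d_{r_1}\le(\Lambda_1-3)d_{r_1}.
\]
By (\ref{eq:vn}), we conclude that $Y^+\in\partial h(X^+-4Y^+)$.

\emph{Step 3: $X$ is close to $X^+$.} Since $X$ is $2\epsilon$-critical, there are $Y\in\partial h(X)$ and $G$ with $\|G\|\le2\epsilon$ such that $M+Y+G\in X+\lambda\partial\|X\|_*$. That is, $X=\cS_\lambda(M+Y+G)$, and so
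\[
\|X-X^+\|\le\|Y-Y^+\|+2\epsilon .
\]
Monotonicity of $\partial h$ and $\|Y\|\le s=\|Y^+\|$ give
\[
\langle X^+-X,Y^+-Y\rangle\ge4\langle Y^+,Y^+-Y\rangle\ge2\|Y^+-Y\|^2 .
\]
Thus $\|Y-Y^+\|\le\frac12\|X-X^+\|$, and $\|X-X^+\|\le4\epsilon$.

\emph{Step 4: the equations.} Let $\xi^+=(p,z)=\cE_\bi^\top(X^+-X_0)$ and $y=Jp/\alpha$. Then $\|\xi-\xi^+\|\le4\epsilon$. So the vector
\[
(\rho_p,\rho_z):=A_0\xi^+-(\xi^+-\psi)=(I-A_0)(\xi-\xi^+)
\]
has norm at most $4\epsilon$.

The $z$-rows of this identity say that $\psi_z=\frac12(z-t)$, where $t=Sp-2\rho_z$. By Step 2, $z=(b+\psi_z)_+-b_+$. Consider one coordinate. If $\beta\ge0$, then $z=\max\{\frac12(z-t),-\beta\}$, which forces $z=\max\{-t,-\beta\}$. If $\beta<0$, then $z=\frac12(\beta+z-t)_+$, which forces $z=(\beta-t)_+$. In both cases $z=\Gamma_{-\beta}(-t)$. By (\ref{eq:hinge}), $\|z+Sp-\Gamma_\beta(Sp)\|\le2\|\rho_z\|$. Writing $\psi_p=(\psi_1,\psi_2)$, the $p$-rows now give
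\begin{equation}\label{eq:prows}
\big\|Qp+\tfrac12S^\top\Gamma_\beta(Sp)-(p-\psi_p)\big\|\le\|\rho_p\|+\tfrac12\|\rho_z\|\le5\epsilon .
\end{equation}

It remains to compute $p-\psi_p$. Below its first entry, the first column of $\bu_j\bu_j^\top$ equals $\Lambda_j\bv_j/(\Lambda_j^2+\|\bv_j\|^2)=\bv_j/\omega_j$. Hence $p_j=\psi_j+(o_j+\psi_j)/\omega_j$. Equivalently,
\[
p_j-\psi_j=\frac{p_j+o_j}{1+\omega_j}=\frac{1-\theta_j}{1+\gamma_j}(p_j+o_j),\qquad\theta_j:=\frac{\omega_j-\gamma_j}{1+\omega_j}.
\]
In terms of $y$ this reads
\[
p-\psi_p=\frac{\alpha}{8K}J\big(K(1-\theta_1)\tau,\ K(1-\theta_2)x+(1-\theta_2)\e_1\big).
\]
Together with (\ref{eq:units}), (\ref{eq:prows}) and $40K\epsilon/\alpha=\frac18$, this proves (\ref{eq:chain}). Finally,
\[
\theta_j\le\frac{\omega_j^2-\gamma_j^2}{2\gamma_j^2}=\frac{\|o_j+\psi_j\|^2}{\gamma_j^2s_j^2}\le\frac{\|o_j+p_j\|^2}{\gamma_j^2s_j^2},
\]
which gives (\ref{eq:theta}) because $\gamma_1\ge7\chi$ and $\gamma_2=7$.
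\end{proof}

Let $\Pi_t$ be the coordinate projection onto the layers with index greater than $t$. The next lemma is proved in Appendix~\ref{app:hide}.

\begin{lemma}\label{lem:hide}
\emph{(One layer per query)} Let $N=\lceil8\ell/\nu^2\rceil$. For every deterministic $T$-query algorithm there are a selection $\bi$ and a self-adjoint $H$ with $\|H-H_\bi\|_\op\le\nu$ such that the output on $f_H$ satisfies
\begin{equation}\label{eq:hidden}
\|\Pi_{T+1}\cE_\bi^\top(\widehat X-X_0)\|\le\nu\|\widehat X-X_0\| .
\end{equation}
If instead $N$ is sufficiently large in terms of $|V|$, $T$ and $\nu$, the same holds for every randomized algorithm with probability at least $9/10$.
\end{lemma}

With the first choice of $N$, the blocks have total size $O(r(\chi s/\epsilon)^6)$, as the theorems require. We also note a consequence of the two lemmas. Suppose that $\widehat X$ is $\epsilon$-critical and satisfies (\ref{eq:hidden}), and let $y$ be given by Lemma~\ref{lem:embed}. Then the part of $\alpha J^{-1}y$ in layer $\ell$ has norm at most $128\chi s\nu+4\epsilon=5\epsilon$. Writing $a=x$ or $a=x+\tau$ according to the case, we get
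\begin{equation}\label{eq:last}
|a_\ell|\le10\epsilon/\alpha<1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Take the one-scale instance from Lemma~\ref{lem:hide}. Its condition number is at most $128$. Suppose that (\ref{eq:hidden}) holds and $\res(\widehat X)\le\epsilon$. Then (\ref{eq:chain}) reads
\[
\|K\theta_2x-\pi(x)-(1-\theta_2)\e_1\|\le\tfrac18 .
\]
Multiplying the $k$-th coordinate by $x_k$ and using (\ref{eq:coercive}) gives $|x_k|\le9$. By (\ref{eq:theta}), $\theta_2\le3\alpha^2\ell/s^2\le3c_0$. Hence $K\theta_2\|x\|_\infty\le\frac18$ and $1-\theta_2\ge\frac12$. Lemma~\ref{lem:front} gives $x_\ell\ge1$, which contradicts (\ref{eq:last}).
\end{proof}

\section{Proof of Theorem~\ref{thm:two} and Corollary~\ref{cor:dist}}\label{app:two}
\begin{proof}[Proof of Theorem~\ref{thm:two}]
For $\kappa<2^{15}$, the claim follows from Theorem~\ref{thm:one} after decreasing $c$. Otherwise take the two-scale instance from Lemma~\ref{lem:hide}. Its condition number is at most $128\chi=\kappa$.

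Let $X$ be any $\epsilon$-critical point, and take $y=(\tau,x)$ from Lemma~\ref{lem:embed}. By (\ref{eq:chain}), the hypotheses of Lemma~\ref{lem:reset} hold with $\eta_j=K\theta_j$ and $\zeta=1-\theta_2$. Part (i) and $\ell\ge\chi$ give $\|\tau\|\le18\sqrt\ell$. By (\ref{eq:theta}) and (\ref{eq:split}),
\[
\eta_1\le\frac{27K\alpha^2\ell}{\chi s^2}\le27Kc_0<\frac14 .
\]
So part (ii) applies and $\|x\|\le1400\sqrt\chi$. Using (\ref{eq:theta}) and (\ref{eq:split}) again,
\[
\theta_2\le C\epsilon^2\chi/s'^2,\qquad\eta_2\|x\|\le C\epsilon^2\chi^{3/2}/s'^2 .
\]
Both are at most $\frac18$ when $\epsilon\le cs'\kappa^{-3/4}$ with $c$ small. Now (\ref{eq:fast}) and $|\clip|\le\frac18$ yield $\|\pi(a)+\zeta\e_1\|_\infty\le\frac38$. By Lemma~\ref{lem:front}, the vector $y$ of every $\epsilon$-critical point satisfies
\begin{equation}\label{eq:all}
x_k+\tau_k\ge1\ \text{ for all }k,\qquad\|x\|\le1400\sqrt\chi .
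\end{equation}
In view of (\ref{eq:last}), an output that satisfies (\ref{eq:hidden}) is not $\epsilon$-critical.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dist}]
Use the same instance, with $\epsilon$ small in terms of $w$, $\kappa$ and $T$. As $\epsilon\to0$, we have $\ell\to\infty$ and $\alpha\sqrt{\chi\ell}\to\sqrt{c_0}\,\chi s$. Let $X_*$ be critical. By (\ref{eq:all}), the part of its vector $\tau$ beyond site $T+1$ has norm at least $\sqrt{\ell/2}-1400\sqrt\chi\ge\sqrt\ell/2$. Hence
\[
\|\Pi_{T+1}\cE_\bi^\top(X_*-X_0)\|\ge\tfrac12\alpha\sqrt{\chi\ell}-4\epsilon .
\]
On the event (\ref{eq:hidden}),
\[
\|\Pi_{T+1}\cE_\bi^\top(\widehat X-X_0)\|\le\nu\big(\|\widehat X-X_*\|+128\chi s\big)\le\|\widehat X-X_*\|+\epsilon .
\]
The triangle inequality gives $2\|\widehat X-X_*\|\ge\frac12\alpha\sqrt{\chi\ell}-5\epsilon\ge\frac14\sqrt{c_0}\,\chi s$. This is the claim for $L=2$, and rescaling gives it for all $L$.
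\end{proof}

\section{Proof of Lemma~\ref{lem:hide}}\label{app:hide}
Let $Z_1,\dots,Z_T$ be the queries minus $X_0$, and let $Z_{T+1}=\widehat X-X_0$. It suffices to answer the $t$-th query by $HZ_t$.

\paragraph{Deterministic algorithms.}
Fix $\iota\in V$ and at most $T+1$ matrices. Project these matrices onto the span of the candidates of $\iota$, and let $P$ be the orthogonal projection onto the span of the results. Since $\sum_i\|PE_{\iota,i}\|^2\le T+1$, some index $i_\iota$ has $\|PE_{\iota,i_\iota}\|^2\le(T+1)/N$. Let $\widetilde E_\iota$ be the normalization of $(I-P)E_{\iota,i_\iota}$. It lies in the span of the candidates of $\iota$, is orthogonal to the given matrices, and satisfies
\[
\|\widetilde E_\iota-E_{\iota,i_\iota}\|^2\le2(T+1)/N\le\nu^2/4 .
\]

In layer $1$, set $\widetilde E_\iota=E_{\iota,1}$. On receiving $Z_t$ with $t\le T$, choose the directions of layer $t+1$ in the above way, orthogonal to $Z_1,\dots,Z_t$. After the output, choose all remaining layers orthogonal to $Z_1,\dots,Z_{T+1}$. Let $\widetilde\cE$ be the resulting isometry and $H=\widetilde\cE(I-A_0)\widetilde\cE^\top$.

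The vector $\widetilde\cE^\top Z_t$ is supported on layers $\le t$, and $A_0$ couples only equal or adjacent layers. So $HZ_t$ depends only on layers $\le t+1$, which are already fixed when the answer is due. The columns of $\widetilde\cE-\cE_\bi$ are mutually orthogonal, so $\|\widetilde\cE-\cE_\bi\|_\op\le\nu/2$ and $\|H-H_\bi\|_\op\le\nu$. Finally, $\Pi_{T+1}\widetilde\cE^\top Z_{T+1}=0$ implies (\ref{eq:hidden}).

\paragraph{Randomized algorithms.}
We adapt the method of \cite{ser}. Let $\mathcal U$ be the span of all candidates, of dimension $N'=|V|N$. Draw the indices $i_\iota$ outside layer $1$ independently and uniformly. Independently, let $W$ be a matrix from the Gaussian orthogonal ensemble on $\mathcal U$, with off-diagonal variance $1/N'$ and diagonal variance $2/N'$, extended by zero on $\mathcal U^\perp$. Put
\[
H=H_\bi+\tfrac\nu3W .
\]
It is classical that $\Pr(\|W\|_\op\le3)\to1$ as $N'\to\infty$. Extend the algorithm arbitrarily to answers that violate Assumption~\ref{as:1}, and fix its seed.

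By Gram--Schmidt, there are orthonormal $U_1,\dots,U_{T+1}\in\mathcal U$ such that the projection of $Z_t$ onto $\mathcal U$ lies in the span of $U_1,\dots,U_t$. Let $P_t$ project onto the complement of $U_1,\dots,U_{t-1}$ in $\mathcal U$, and put $G_t=P_tHU_t$. By symmetry, $HU_t=G_t+\sum_{j<t}\langle G_j,U_t\rangle U_j$. So $U_t$ can be taken to be a function of $G_1,\dots,G_{t-1}$.

For a fixed unit vector $U\in\mathcal U$, the compression of $W$ to $U^\perp$ is independent of $WU$ and is a Gaussian orthogonal ensemble with the same variances. By induction, given $\bi$ and $G_1,\dots,G_{t-1}$, the vector $G_t$ is Gaussian with mean $P_tH_\bi U_t$ and covariance
\[
\Sigma_t=\frac{\nu^2}{9N'}\big(P_t+U_tU_t^\top\big),
\]
where elements of $\mathcal U$ are regarded as vectors. Call this joint law $\mathbb P$. Define $\mathbb Q$ in the same way, but with the mean
\[
P_t\cE_\bi(I-A_0)(I-\Pi_t)\cE_\bi^\top U_t .
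\]
This mean involves only indices in layers $\le t+1$. Under $\mathbb Q$, therefore, $U_t$ is independent of the indices in layers $>t$. By Bessel's inequality, the overlap $O_t=\|\Pi_t\cE_\bi^\top U_t\|^2$ satisfies $\mathbb E_{\mathbb Q}O_t\le1/N$.

The two means differ by a vector in the range of $P_t$ of squared norm at most $O_t$. So the conditional likelihood ratio $\mathcal L_t$ of $G_t$ obeys
\[
\mathbb E_{\mathbb Q}\big[\mathcal L_t^2\mid\bi,G_1,\dots,G_{t-1}\big]\le\exp\big(9N'O_t/\nu^2\big).
\]
Define numbers that do not depend on $N$ or on the algorithm by
\[
\Theta_t=400(T+1)^2\exp\Big(9|V|\nu^{-2}\sum_{j<t}\Theta_j\Big),\qquad t=1,\dots,T+1 .
\]
Let $\mathcal A_t$ be the event that $O_j\le\Theta_j/N$ for all $j\le t$. It is determined by $\bi,G_1,\dots,G_{t-1}$. The Cauchy--Schwarz inequality, successive conditioning and Markov's inequality give
\[
\mathbb P(\mathcal A_{t-1}\setminus\mathcal A_t)^2
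\le\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\mathcal A_{t-1}}\prod_{j<t}\mathcal L_j^2\Big]\,\mathbb Q(O_t>\Theta_t/N)
\le\frac{\exp\big(9|V|\nu^{-2}\sum_{j<t}\Theta_j\big)}{\Theta_t}=\frac1{400(T+1)^2}.
\]
Hence $\mathbb P(\mathcal A_{T+1})\ge19/20$. On this event,
\[
\|\Pi_{T+1}\cE_\bi^\top Z_{T+1}\|^2\le\|Z_{T+1}\|^2\sum_{t\le T+1}O_t\le\|Z_{T+1}\|^2\,\frac1N\sum_{t\le T+1}\Theta_t .
\]
Choose $N\ge\nu^{-2}\sum_t\Theta_t$ so large that also $\Pr(\|W\|_\op\le3)\ge19/20$. For every seed, (\ref{eq:hidden}) and $\|H-H_\bi\|_\op\le\nu$ then hold together with probability at least $9/10$. By Fubini's theorem, some fixed pair $(\bi,W)$ with $\|W\|_\op\le3$ makes (\ref{eq:hidden}) hold with probability at least $9/10$ over the seed. \qed

\end{document}
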